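# Sharpness-Aware Minimization Is Adversarial Training Against a Learned Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Training (AT) trains on worst-case inputs, while Sharpness-Aware Minimization (SAM) trains with worst-case weights. Zhang et al. (2024) observed that SAM also improves adversarial robustness, proposed a duality between the two methods, and analyzed it in one linear model. We prove an asymptotically exact duality for ReLU networks of every depth at least three, with all parameters perturbed, on high-dimensional concentrated inputs with arbitrary labels. Every minimizer of SAM with weight decay is optimally robust, among all measurable classifiers, against an ellipsoidal adversary. The network chooses the ellipsoid by solving an explicit trace-penalized problem. The duality fails at depth two. As a consequence, on tasks with $k$ relevant directions SAM loses at most a factor $O(\sqrt k)$ in $\ell_2$ radius relative to AT. This loss can occur, and it disappears when weight decay on the first layer is replaced by a spectral constraint.

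## 1 Introduction

**Adversarial training (AT)** is the standard defense against adversarial examples (Madry et al., 2018), and it usually costs clean accuracy (Tsipras et al., 2019). **Sharpness-Aware Minimization (SAM)** was designed to improve generalization and never sees a perturbed input (Foret et al., 2021). Nevertheless, Wei et al. (2023) and Zhang et al. (2024) found that it raises robust accuracy substantially. They attributed this to a duality between weight and input perturbations.

The theory of Zhang et al. treats a linear classifier on one distribution, with a single weight perturbed. For deep networks, the results known to us bound input sensitivity by weight sensitivity. They do not identify the classifier that SAM selects, or compare it with the best robust classifier. The robust-feature explanation has also been disputed empirically (Crawford et al., 2026). Two questions therefore remain:

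**(1) Which adversarial problem, if any, does SAM solve in a deep network?**

**(2) How much robustness is lost when SAM replaces AT?**

Let $\rho$ be the SAM radius, $\lambda$ the weight decay, $m$ the batch size, and $d=\mathbb E\|x\|^2$. In the high-dimensional regime of Section 4.1, we answer **(1)** with the identity

$$
\inf_{\text{networks}}\big\{\text{SAM loss}+\text{weight decay}\big\}
=\inf_{M\succeq0}\ \inf_{\text{all }f}\Big\{\text{AT loss of }f\text{ in the metric }M+\frac{\lambda\rho^2d}{m}\operatorname{tr}M\Big\}+o(1).
$$

The minimizers correspond as well, with $M$ proportional to the Gram matrix of the first layer. The right-hand side contains no network, so it can be analyzed directly. Doing so answers **(2)**, as summarized in Table 1.

*Table 1. Guaranteed $\ell_2$ radius, at comparable robust loss, on tasks with $k$ relevant directions.*

| Method | Radius |
|---|---|
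| AT over all classifiers | $\epsilon$ |
| SAM with weight decay | $\Theta(\epsilon/\sqrt k)$ in the worst case |
| SAM with a spectral constraint on the first layer | arbitrarily close to $\epsilon$ |

Our contributions are:

1. We prove the duality for arbitrary labels and all batch sizes $m=o(d)$, and show that depth three is necessary (Theorems 4.4 and 4.5).
2. We determine the worst-case price of replacing AT by SAM and show how to remove it (Theorems 5.1–5.3).
3. We solve the robust-feature model for deep networks. SAM converges to exactly the AT classifier, at a radius that scales as $(\lambda\rho^2d)^{1/3}$ when this quantity is small (Theorem 5.4).

## 2 Background and Related Work

### 2.1 Sharpness-Aware Minimization

We study the mini-batch objective, in which each batch has its own worst-case weight perturbation (Foret et al., 2021; Andriushchenko and Flammarion, 2022). Batch size one gives the objective stated by Zhang et al. (2024). Wen et al. (2022) identify the Hessian quantities that SAM penalizes at infinitesimal radius. In our regime the perturbation changes the loss by a constant amount, so such an expansion does not apply.

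Andriushchenko et al. (2023) observed that SAM learns low-rank features. Gatmiry et al. (2024) proved a rank-one bias of sharpness minimization for certain two-layer networks. Approximate low rank of the first layer is a by-product of our theorem.

### 2.2 Adversarial Robustness and Flatness

For linear models, robustness and regularization are classically equivalent (Xu et al., 2009). For networks, an input perturbation can be absorbed into a weight matrix. This idea appears in Ma and Ying (2021), Petzka et al. (2021) and Zhang et al. (2024), and Walter et al. (2025) use it to study local robustness. Our Theorem 4.2 is a batch version of it. The main new step is the converse: SAM demands asymptotically nothing beyond this input robustness.

Our benchmark is the optimal adversarial surrogate risk over all measurable functions (Frank and Niles-Weed, 2024). For larger batches the adversary shares a budget across examples, as in Wasserstein-robust training (Sinha et al., 2018). The optimization over the metric resembles large-margin metric learning (Weinberger and Saul, 2009).

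Our input assumption is the isoperimetry condition of Bubeck and Sellke (2021). Our dimension reduction uses spectral truncation and averaging, as in Constantine et al. (2014) and De et al. (2021). Here it must hold uniformly over adversarial shifts and without independence between directions.

Frei et al. (2023) and Li et al. (2025) show that gradient methods lose a factor $\sqrt k$ in robustness on $k$ clusters in two-layer networks. We use their type of example for our lower bound.

## 3 Intuitive Understanding

This section is informal and is not used in the proofs.

Let $X$ have the $m$ inputs of a batch as columns. Perturbing the first layer $W_1$ by $\Xi$ adds $\Xi X$ to the pre-activations. When $m\ll d$, the columns of $X$ are nearly orthogonal and have length about $\sqrt d$. The weight adversary can then move the $m$ pre-activations independently, with root-mean-square length

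$$a=\rho\sqrt{d/m}.$$

In particular, it can imitate input perturbations in the ellipsoid $\|W_1\delta\|\le a$. The network can shrink this ellipsoid by enlarging $W_1$. Writing $M=W_1^\top W_1/a^2$, weight decay charges $\lambda a^2\operatorname{tr}M$ for doing so.

This suggests only an inequality, since the later layers are also attacked and penalized. If the optimal robust classifier is complicated, their cost might dominate. We show that it does not. A classifier that resists an ellipsoid of bounded trace can be replaced by a Lipschitz function of boundedly many linear features. Two further layers compute such a function stably and at negligible cost.

## 4 Theoretical Results

### 4.1 A General Classification Model

Let $(x,y)\sim P$ on $\mathbb R^D\times\{\pm1\}$, let $d=\mathbb E\|x\|^2$, and let $\ell(v)=\ln(1+e^{-v})$. With $\sigma$ the ReLU, the network is

$$f_\theta(x)=W_L\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_L .$$

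We consider an arbitrary sequence of problems. The distribution $P$, the dimension $D$, the widths and $m,\rho,\lambda$ may all vary along it. The constants $c,L,\kappa$ below are fixed, and all limits refer to this sequence.

- **(A1) Concentrated inputs.** We have $\|\mathbb Ex\|\le c$, and $\mathbb Ee^{t(\varphi(x)-\mathbb E\varphi(x))}\le e^{c^2t^2/2}$ for every $t\in\mathbb R$ and every 1-Lipschitz $\varphi$.
- **(A2) Architecture.** The depth is $L\ge3$, and all hidden widths tend to infinity, at any rate.
- **(A3) Scaling.** We have $\lambda\to0$, $\rho^{2L-2}/\lambda\to0$, and
$$\kappa:=\lambda\rho^2d/m=\lambda a^2\in(0,\infty).$$

Assumption (A1) covers centered Lipschitz images of Gaussian vectors and isotropic Gaussian mixtures with bounded means. It places no condition on the labels.

Assumption (A3) implies $\rho\to0$ and $m=o(d)$. Every $m=o(d)$ is allowed, for example with $\rho=\lambda=(\kappa m/d)^{1/3}$. The condition on $\rho^{2L-2}/\lambda$ says that perturbing the zero network produces only a vanishing output.

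Some examples use **$k$-index data**. This means that, in orthonormal coordinates, $x=(z,w)$, where $(z,y)$ has a fixed law on $\mathbb R^k\times\{\pm1\}$ satisfying (A1), and $w\sim\mathcal N(0,I_{D-k})$ is independent of $(z,y)$. Such data satisfy (A1) with a constant independent of $D$. The duality theorem does not assume this structure.

### 4.2 Adversarial Training (AT)

Write $\operatorname{avg}_i$ for the average over an i.i.d. batch $(x_i,y_i)_{i\le m}$. For $M\succeq0$ let $\|\delta\|_M^2=\delta^\top M\delta$, and define

$$
R(f;M)=\mathbb E\sup_{\operatorname{avg}_i\|\delta_i\|_M^2<1}\operatorname{avg}_i\ell\big(y_if(x_i+\delta_i)\big),
\qquad R^*(M)=\inf_{f\text{ Borel}}R(f;M).
$$

The constraint set is open, so the supremum is lower semicontinuous in the inputs and hence measurable. For $m=1$ this is ordinary AT over an ellipsoid. For $m>1$ the adversary shares its budget, so $R(f;M)$ also bounds the ordinary AT loss from above. A smaller $M$ gives a stronger adversary. For $\ell_2$ attacks we write $R_\epsilon(f)=R(f;I/\epsilon^2)$ and $R^*_\epsilon=R^*(I/\epsilon^2)$.

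The problem dual to SAM will be

$$V=\inf_{M\succeq0}F(M),\qquad F(M)=R^*(M)+\kappa\operatorname{tr}M. \tag{1}$$

Taking $f=0$ and $M=0$ gives $V\le\ln2$.

We first show that this problem has near-optimal solutions of bounded complexity. For $A\in\mathbb R^{r\times D}$ and $h:\mathbb R^r\to\mathbb R$, put

$$Q(h,A)=\mathbb E\sup_{\operatorname{avg}_i\|u_i\|^2<1}\operatorname{avg}_i\ell\big(y_ih(Ax_i+u_i)\big).$$

The classifier $x\mapsto h(Ax)$ shows that $R^*(A^\top A)\le Q(h,A)$. Let $\mathcal H_r$ be the set of $r$-Lipschitz functions from $\mathbb R^r$ to $[-r,r]$.

**Theorem 4.1 (Robust classifiers can be compressed).** *Assume (A1). For $T>0$ and $\tau\in(0,1/4)$ there is an integer $r=r(T,\tau,c)$ with the following property. For every $M\succeq0$ with $\operatorname{tr}M\le T$, there are a truncation $M'$ of $M$ to at most $r$ leading eigenvalues, a matrix $A\in\mathbb R^{r\times D}$ and a function $h\in\mathcal H_r$ such that*

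$$A^\top A=(1-\tau)^{-2}M',\qquad Q(h,A)\le R^*(M)+7\tau .$$

### 4.3 Sharpness-Aware Minimization (SAM)

The SAM loss and the full objective are

$$
S(\theta)=\mathbb E\max_{\|\xi\|_2\le\rho}\operatorname{avg}_i\ell\big(y_if_{\theta+\xi}(x_i)\big),
\qquad J(\theta)=S(\theta)+\lambda\sum_{l=1}^L\|W_l\|_F^2 .
$$

The perturbation $\xi$ acts jointly on all weights and biases. Biases are not decayed. A **SAM minimizer** is any sequence $\theta$ with $J(\theta)\le\inf J+o(1)$. The metric of a network is

$$M_\theta=\frac{W_1^\top W_1}{(1-\beta)a^2},\qquad \beta=(m/d)^{1/4}\to0 .$$

The next two theorems give the two directions of the duality, under (A1)–(A3).

**Theorem 4.2 (From weights to inputs).** *If $\lambda\sum_{l\ge2}\|W_l\|_F^2\le1$, then $R(f_\theta;M_\theta)\le S(\theta)+o(1)$.*

**Theorem 4.3 (From inputs to weights).** *Fix $r$ and $T$. For any sequences $h\in\mathcal H_r$ and $A\in\mathbb R^{r\times D}$ with $\|A\|_F^2\le T$, there are networks $\theta$ such that, eventually,*

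$$W_1^\top W_1=a^2A^\top A,\qquad \sum_{l\ge2}\|W_l\|_F^2=o(1),\qquad S(\theta)\le Q(h,A)+o(1).$$

### 4.4 Relation between SAM and AT

**Theorem 4.4 (Duality).** *Under (A1)–(A3),*

$$\inf_\theta J(\theta)=V+o(1).$$

*Every SAM minimizer has the following properties.*

1. *It is optimally robust in its own metric, and its SAM loss equals its robust loss:*
$$R(f_\theta;M_\theta)=R^*(M_\theta)+o(1),\qquad S(\theta)=R(f_\theta;M_\theta)+o(1).$$
2. *Its metric solves (1), that is, $F(M_\theta)=V+o(1)$.*
3. *Its metric has approximately bounded rank. For each $\zeta>0$ there is $r=r(\zeta,\kappa,c)$ such that the eigenvalues of $M_\theta$ beyond the $r$ largest sum to at most $\zeta+o(1)$.*

*Conversely, if $F(M)=V+o(1)$, then some SAM minimizer satisfies $M_\theta-M\to0$ in trace norm.*

The sequence of problems is arbitrary, so the errors are uniform over all distributions satisfying (A1). The limit does not depend on the depth or the widths, and it depends on $\rho$ and $\lambda$ only through $\lambda\rho^2$.

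Networks with one hidden layer are universal approximators, but this does not suffice for the duality.

**Theorem 4.5 (Depth three is necessary).** *Let $L=2$, $m=1$ and $\kappa\le(\ln2)/12$. There are 1-index data for which $V\le4\kappa$, while $\inf J\ge8\kappa-o(1)$ at every width.*

## 5 SAM as a Substitute for AT

We assume (A1)–(A3) throughout this section. All proofs are in Appendix A.

### 5.1 The Price of Letting the Network Choose

**Theorem 5.1 (Guarantee).** *Fix $k,\epsilon,\alpha,\gamma>0$. Suppose that some $f$ depending only on a rank-$k$ orthogonal projection of $x$ has $R_\epsilon(f)\le\alpha$. If $\kappa=\gamma\epsilon^2/k$, then every SAM minimizer satisfies*

$$R_{\epsilon'}(f_\theta)\le\alpha+\gamma+o(1)\qquad\text{for each fixed }\ \epsilon'<\epsilon\sqrt{\frac{\gamma}{(\alpha+\gamma)k}}.$$

To show that the factor $\sqrt k$ is necessary, let $k$ be even and let $\chi\in\{\pm1\}^k$ have sum zero. Consider $k$-index data with $(z,y)=(e_i,\chi_i)$ for a uniform index $i$, and let $m=1$. Distinct centers are at distance $\sqrt2$, so $R^*_{1/\sqrt2}=0$.

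**Theorem 5.2 (Tightness).** *On these data, every SAM minimizer behaves as follows.*

1. *If $\kappa<(\ln2)/k$, its clean accuracy tends to 1, and its robust accuracy at each fixed $\ell_2$ radius above $1/\sqrt k$ tends to 0.*
2. *If $\kappa>(\ln2)/k$, then $f_\theta(x)\to0$ in probability.*

In the first case Theorem 5.1 applies at every radius below $1/\sqrt{2k}$. Its radius is therefore sharp up to a factor $\sqrt2$. Increasing $\rho$ does not close the gap with AT.

### 5.2 Removing the Price

The loss arises because the trace rewards a network for merging several directions into one. A spectral constraint offers no such reward.

**Theorem 5.3 (A full substitute).** *On $k$-index data, fix $\epsilon>0$ and let $\theta$ minimize, up to $o(1)$,*

$$S(\theta)+\lambda\sum_{l\ge2}\|W_l\|_F^2\qquad\text{subject to}\qquad\|W_1\|_{\rm op}\le a/\epsilon .$$

*Then $R_{\epsilon'}(f_\theta)\le R^*_{\epsilon''}+o(1)$ for all fixed $0<\epsilon'<\epsilon<\epsilon''$.*

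### 5.3 The Robust-Feature Model

Zhang et al. (2024) use the following model of Tsipras et al. (2019). The label is uniform. The robust feature $x_1\in\{\pm1\}$ equals $y$ with probability $p\in(1/2,1)$. Independently given $y$, the features $x_2,\dots,x_{n+1}$ are $\mathcal N(\eta y,1)$. We take $\eta=\mu/\sqrt n$ with $\mu>0$ fixed, and $m=1$.

Let $b_0=\ln\frac p{1-p}$. Let $H(\nu)$ be the minimal clean logistic risk when $\mu$ is replaced by $\nu$.

**Theorem 5.4.** *For each sufficiently small $\kappa$ there is $t_\kappa\in(0,\mu)$ such that every SAM minimizer satisfies*

$$f_\theta(x)-\Big(b_0x_1+2(\eta-\epsilon_{AT})\sum_{j\ge2}x_j\Big)\to0\ \text{ in probability},\qquad \epsilon_{AT}=\frac{t_\kappa}{\sqrt n}.$$

*Moreover, $t_\kappa\sim(2\kappa/|H'(\mu)|)^{1/3}$ as $\kappa\to0$.*

The limit has robust feature weight $w_1/\sum_{j\ge2}w_j=b_0/(2n(\eta-\epsilon_{AT}))$. This is exactly the $\ell_\infty$-AT classifier in Theorem 4.3 of Zhang et al. The effective radius grows as $\rho^{2/3}$, whereas perturbing one weight without weight decay gave them a quadratic law.

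SAM also pays the same clean accuracy as AT at that radius. This cost is only $O(\kappa^{2/3})$, because accuracy is smooth in the radius and maximal at zero. In label-independent directions, by contrast, the defended radius tends to infinity (Lemma A.3). This is consistent with the finding of Crawford et al. (2026) that SAM mainly removes attacks that do not manipulate predictive features.

## 6 Conclusion

In high dimension, SAM with weight decay is adversarial training against an ellipsoid that the network chooses at the price of its trace. The duality gives a robustness guarantee for SAM, its sharp worst-case gap with AT, and a modification that closes the gap.

The results concern global near-minimizers of the population objective with exact inner maximization. They require a fully connected first layer, and the rates implicit in the proofs are slow. Finite samples, convolutional layers and the dynamics of one-step SAM are not covered.

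## References

- M. Andriushchenko, D. Bahri, H. Mobahi, N. Flammarion. Sharpness-aware minimization leads to low-rank features. *NeurIPS*, 2023.
- M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- P. Constantine, E. Dow, Q. Wang. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.*, 2014.
- J. Crawford et al. Adversarial samples are not created equal. arXiv:2601.00577, 2026.
- A. De, E. Mossel, J. Neeman. Robust testing of low-dimensional functions. *STOC*, 2021.
- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- N. Frank, J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. *JMLR*, 2024.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro. The double-edged sword of implicit bias: Generalization vs. robustness in ReLU networks. *NeurIPS*, 2023.
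- K. Gatmiry, Z. Li, S. Reddi, S. Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401, 2024.
- B. Li, Z. Pan, K. Lyu, J. Li. Feature averaging: An implicit bias of gradient descent leading to non-robustness in neural networks. *ICLR*, 2025.
- C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- H. Petzka, M. Kamp, L. Adilova, C. Sminchisescu, M. Boley. Relative flatness and generalization. *NeurIPS*, 2021.
- A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.
- D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. *ICLR*, 2019.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
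- N. P. Walter, L. Adilova, J. Vreeken, M. Kamp. When flatness does (not) guarantee adversarial robustness. arXiv:2510.14231, 2025.
- Z. Wei, J. Zhu, Y. Zhang. Sharpness-aware minimization alone can improve adversarial robustness. arXiv:2305.05392, 2023.
- K. Weinberger, L. Saul. Distance metric learning for large margin nearest neighbor classification. *JMLR*, 2009.
- K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.
- H. Xu, C. Caramanis, S. Mannor. Robustness and regularization of support vector machines. *JMLR*, 2009.
- Y. Zhang, H. He, J. Zhu, H. Chen, Y. Wang, Z. Wei. On the duality between sharpness-aware minimization and adversarial training. *ICML*, 2024.

## Appendix A. Proofs

The letter $C$ denotes constants that do not vary along the sequence. The loss $\ell$ is decreasing, convex and 1-Lipschitz, and $\ell(v)+\ell(-v)\ge2\ln2$. For every 1-Lipschitz $\varphi$ and every matrix $A$, (A1) gives

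$$
\Pr(|\varphi(x)-\mathbb E\varphi(x)|>t)\le2e^{-t^2/(2c^2)},\qquad
\operatorname{Var}\varphi(x)\le c^2,\qquad
\mathbb E\|Ax\|^2\le2c^2\|A\|_F^2. \tag{2}
$$

We start with two standard tools, in the forms that we need.

**Lemma A.1.** *Let $X=[x_1,\dots,x_m]$ and $Z=\|X\|_{\rm op}/\sqrt d$. The event $\mathcal E=\{\|X^\top X/d-I\|_{\rm op}\le\beta\}$ eventually satisfies $\Pr(\mathcal E^c)\le e^{-\sqrt{md}/C}$. Moreover, $\mathbb E(Z^2-1)_+\to0$.*

*Proof.* Fix a unit vector $v\in\mathbb R^m$. The function $N_v=\|Xv\|$ is $|v_i|$-Lipschitz in $x_i$. Applying (A1) to its martingale differences gives $\mathbb Ee^{t(N_v-\mathbb EN_v)}\le e^{c^2t^2/2}$. Also,

$$\mathbb EN_v^2=d+\Big(\big(\textstyle\sum_iv_i\big)^2-1\Big)\|\mathbb Ex\|^2\in[d-c^2,\ d+mc^2].$$

Since $\operatorname{Var}N_v\le c^2$, we get $|\mathbb EN_v-\sqrt d|\le2c\sqrt m=o(\beta\sqrt d)$. Hence

$$\Pr\big(|N_v^2/d-1|>\beta/2\big)\le2e^{-\beta^2d/C}.$$

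The unit sphere has a $1/4$-net of size at most $9^m$, and the norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net (Vershynin, 2018, Chapter 4). Since $\beta^2d=\sqrt{md}\gg m$, a union bound proves the first claim.

For the second, $Z^2\le\sum_i\|x_i\|^2/d$, and $\mathbb E\|x\|^4\le Cd^2$ by (2). Cauchy–Schwarz gives $\mathbb E(Z^2-1)_+\le\beta+Cm\Pr(\mathcal E^c)^{1/2}\to0$. ∎

**Lemma A.2.** *For each $r$ and $\zeta>0$ there is a finite set of one-hidden-layer ReLU networks such that, for every $h\in\mathcal H_r$, some $q$ in the set satisfies $|h(u)-q(u)|\le\zeta(1+\|u\|^2)$ for all $u\in\mathbb R^r$.*

*Proof.* Use the norm $\sup_u|g(u)|/(1+\|u\|^2)$. For uniformly bounded functions, the region outside a large ball contributes arbitrarily little to this norm. Thus $\mathcal H_r$ is totally bounded by Arzelà–Ascoli, and it suffices to approximate a single $h$.

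Replace $h$ by a continuous periodic function, bounded by $r$, that agrees with it on a large ball. Approximate this function uniformly by a trigonometric polynomial. In each of the finitely many terms $\cos(\langle\omega,u\rangle+\phi)$, replace the cosine by a fine piecewise linear interpolant on a long interval, extended by constants. Each step has arbitrarily small error in the chosen norm. The result is a one-hidden-layer ReLU network. ∎

### A.1 Proof for Theorem 4.1

The case $M=0$ is covered by the argument below with empty matrices. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, continued by zeros. Write $M=A_0^\top A_0$, where $A_0$ has $\operatorname{rank}M$ orthogonal rows of squared lengths $\mu_1,\mu_2,\dots$. Let $Q_t$ denote $Q$ with the constraint $\operatorname{avg}_i\|u_i\|^2<t^2$.

Choose $f$ with $R(f;M)\le R^*(M)+\tau$ and put $g(u)=f(A_0^+u)$, where $A_0^+$ is the pseudoinverse. Then $g(A_0x+u)=f(x+\delta)$ for $\delta=A_0^+(A_0x+u)-x$, and $\|\delta\|_M=\|u\|$. Hence $Q_1(g,A_0)\le R^*(M)+\tau$.

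**Step 1: a bounded Lipschitz classifier.** Choose $B\ge1$ with $\ell(B)\le\tau$, and let $g_0$ be $g$ clipped to $[-B,B]$. Clipping raises the loss by at most $\tau$. Define

$$G(u,t)=\sup_{\|v-u\|\le t}g_0(v),\qquad g_1(u)=\frac1\tau\int_0^\tau G(u,t)\,dt .$$

We have $|G|\le B$ and $G(u',t)\le G(u,t+\|u-u'\|)$. Shifting the integration interval shows that $g_1$ is $\Lambda$-Lipschitz with $\Lambda=2B/\tau$.

Moreover $g_0(u)\le g_1(u)\le G(u,\tau)$. For either label $y$, it follows that $\ell(yg_1(u))\le\sup_{\|v-u\|\le\tau}\ell(yg_0(v))$. Minkowski's inequality now gives

$$Q_{1-\tau}(g_1,A_0)\le Q_1(g_0,A_0)\le R^*(M)+2\tau. \tag{3}$$

**Step 2: where to cut the spectrum.** Choose $K$ with $2B(4c^2T+2)/K^2\le\tau$. Then choose $\zeta>0$ so small that

$$\Big(1+\frac{2K\Lambda}\tau\Big)\exp\Big(-\frac{\tau^2}{2c^2\Lambda^2\zeta}\Big)\le\frac\tau{4B}. \tag{4}$$

Let $r$ be an integer exceeding $\Lambda$ and $e^{T/\zeta}$. These choices depend only on $T,\tau,c$.

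Let $j$ be the first index with $j\mu_j\le\zeta$. Then $j\le r$, since otherwise $T\ge\sum_{i\le r}\zeta/i>T$. Split $A_0$ into its first $j-1$ rows $A'$ and the remaining rows $A''$. We have $\|A''\|_{\rm op}^2\le\zeta/j$. Put $M'=A'^\top A'$.

**Step 3: averaging out the remaining directions.** Define $h_0(u)=\mathbb E\,g_1(u,A''x)$ for $u\in\mathbb R^{j-1}$. This function is $\Lambda$-Lipschitz and bounded by $B$. For fixed $u$, the map $x\mapsto g_1(u,A''x)$ is $\Lambda\sqrt{\zeta/j}$-Lipschitz. By (2),

$$\Pr\big(|g_1(u,A''x)-h_0(u)|>\tau\big)\le2\exp\Big(-\frac{j\tau^2}{2c^2\Lambda^2\zeta}\Big).$$

The ball of radius $K$ in $\mathbb R^{j-1}$ has a $(\tau/\Lambda)$-net of size at most $(1+2K\Lambda/\tau)^j$. By (4) and a union bound, there is a set $\mathcal B$ of inputs, of probability at most $\tau/(2B)$, outside which the difference is at most $3\tau$ on the whole ball. Therefore, for all $x$ and all $u$,

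$$|g_1(u,A''x)-h_0(u)|\le3\tau+2B\,\mathbf 1_{\mathcal B}(x)+2B\|u\|^2/K^2 .$$

Since this holds for all $u$ at once, we may substitute $u=A'x_i+u_i$, even though $u$ depends on $x_i$. For admissible shifts,

$$\operatorname{avg}_i\|A'x_i+u_i\|^2\le2\operatorname{avg}_i\|A'x_i\|^2+2,$$

and the right-hand side has expectation at most $4c^2T+2$. Together with (3), this gives

$$Q_{1-\tau}(h_0,A')\le Q_{1-\tau}(g_1,A_0)+5\tau\le R^*(M)+7\tau .$$

Finally, take $A=A'/(1-\tau)$ and $h(u)=h_0((1-\tau)u)$. Pad $A$ to $r$ rows with zeros, and let $h$ ignore the added coordinates. ∎

### A.2 Proof for Theorem 4.2

Let $\Delta=[\delta_1,\dots,\delta_m]$ be admissible for $M_\theta$. This means $\|W_1\Delta\|_F^2<(1-\beta)\rho^2d$.

On $\mathcal E$, the matrix $X$ has full column rank and $\|X^+\|_{\rm op}^2\le1/((1-\beta)d)$. Thus $\Xi=W_1\Delta X^+$ satisfies

$$\|\Xi\|_F\le\rho,\qquad (W_1+\Xi)X=W_1(X+\Delta).$$

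So on $\mathcal E$ the weight adversary reproduces every input attack.

Off $\mathcal E$, an input attack raises the clean batch loss by at most

$$\operatorname{avg}_i\|W_1\delta_i\|\prod_{l\ge2}\|W_l\|_{\rm op}\le a\lambda^{-(L-1)/2}=\sqrt\kappa\,\lambda^{-L/2}.$$

Hence $R(f_\theta;M_\theta)\le S(\theta)+\sqrt\kappa\,\lambda^{-L/2}\Pr(\mathcal E^c)$. Eventually $\rho\le1$, so $1/\lambda\le d/\kappa$. The last term vanishes by Lemma A.1. ∎

### A.3 Proof for Theorem 4.3

Fix $\zeta>0$ and take $q$ from Lemma A.2. Choose $K$ with $\operatorname{Lip}(q)/K\le\zeta$. Since $q$ ranges over a finite set, the constants below are uniform in $h$.

**Step 1: a reference network.** Let $z$ denote the first-layer output before the bias, and let $u$ be its first $r$ coordinates. The first layer adds the bias $K$ to these coordinates and applies $\sigma$. The second layer subtracts $K$ and computes the hidden layer of $q$. The next $L-3$ layers copy these nonnegative activations, and the last layer applies the output layer of $q$. All unused parameters are zero. By (A2) this network eventually fits in the architecture.

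It computes $\Phi(z)=q(\max(u,-K))$, with a coordinatewise maximum. Since $\|\max(u,-K)-u\|\le\|u\|^2/K$,

$$|\Phi(z)-h(u)|\le2\zeta(1+\|z\|^2).$$

Its weights $\tilde W_2,\dots,\tilde W_L$ and biases $\tilde b_1,\dots,\tilde b_L$ have Euclidean norm at most $C$. Suppose each is changed by at most $\nu\le1$ in this norm. By induction over the layers, each activation vector has norm at most $C(1+\|z\|)$ and changes by at most $C\nu(1+\|z\|)$. These bounds include the unused neurons and do not depend on the widths. The perturbed function $\Phi'$ therefore satisfies

$$|\Phi'(z)-h(u)|\le(2\zeta+C\nu)(1+\|z\|^2). \tag{5}$$

**Step 2: rescaling.** We have $a=\sqrt{\kappa/\lambda}\to\infty$, so $s:=a^{-1/(L-1)}\to0$. Let $\tilde A$ be $A$ padded with zero rows, and define $\theta$ by

$$W_1=a\tilde A,\qquad W_l=s\tilde W_l\quad(l\ge2),\qquad b_l=as^{l-1}\tilde b_l\quad(l\ge1).$$

The first two assertions of the theorem hold.

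Let $\|\xi\|\le\rho$, with first-layer weight component $\Xi$. By positive homogeneity and $as^{L-1}=1$,

$$f_{\theta+\xi}(x)=\Phi'(\tilde Ax+\Xi x/a).$$

Here the reference weights are changed by at most $\rho/s$, and the reference biases by at most $\rho/(as^{l-1})\le\rho$. Thus (5) applies with $\nu=\rho/s$. By (A3), $\nu^{2L-2}=\kappa\rho^{2L-2}/\lambda\to0$.

**Step 3: the SAM loss.** Let $v_i=\Xi x_i/a$, and let $u_i$ be its first $r$ coordinates. Then

$$\operatorname{avg}_i\|u_i\|^2\le\operatorname{avg}_i\|v_i\|^2\le\frac{\rho^2\|X\|_{\rm op}^2}{ma^2}=Z^2 .$$

Dividing all $u_i$ by $\max(1,Z)$ places them in the closure of the constraint set of $Q$. It changes the batch loss of $h$ by at most $r(Z-1)_+$. Since $h$ is continuous, taking the closure does not change the supremum. Hence (5) and (2) give

$$S(\theta)\le Q(h,A)+r\,\mathbb E(Z-1)_++(2\zeta+C\nu)\big(1+4c^2T+2\mathbb EZ^2\big).$$

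By Lemma A.1, the excess over $Q(h,A)$ is at most $2\zeta(3+4c^2T)+o(1)$. Let $\zeta\to0$ sufficiently slowly. ∎

### A.4 Proof for Theorem 4.4

Let $F(M)=V+o(1)$. Since $V\le\ln2$, eventually $\operatorname{tr}M\le1/\kappa$. Fix $\tau\in(0,1/4)$ and apply Theorem 4.1 with $T=1/\kappa$. Using $(1-\tau)^{-2}\le1+4\tau$,

$$V\le F(A^\top A)\le Q(h,A)+\kappa\|A\|_F^2\le F(M)+11\tau-\kappa\operatorname{tr}(M-M'). \tag{6}$$

In particular,

$$\operatorname{tr}(M-M')\le11\tau/\kappa+o(1). \tag{7}$$

Theorem 4.3 gives networks with $J(\theta)\le Q(h,A)+\kappa\|A\|_F^2+o(1)$. By (6), this is at most $V+11\tau+o(1)$. Their metric $M_\theta=A^\top A/(1-\beta)$ is within $15\tau/\kappa+o(1)$ of $M$ in trace norm. Letting $\tau\to0$ sufficiently slowly, we obtain networks with

$$J(\theta)\le V+o(1),\qquad M_\theta-M\to0\ \text{ in trace norm}. \tag{8}$$

Now let $\theta$ be any SAM minimizer. By (8), $J(\theta)\le V+o(1)$, so eventually $J(\theta)\le1$. Thus Theorem 4.2 applies, and $\kappa\operatorname{tr}M_\theta=\lambda\|W_1\|_F^2+o(1)$. It follows that

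$$
\begin{aligned}
V\le F(M_\theta)&\le R(f_\theta;M_\theta)+\kappa\operatorname{tr}M_\theta\\
&\le S(\theta)+\kappa\operatorname{tr}M_\theta+o(1)\le J(\theta)+o(1)\le V+o(1).
\end{aligned}
\tag{9}
$$

Every inequality in (9) is therefore an equality up to $o(1)$. This proves the identity of the optimal values and parts 1 and 2. Part 3 is (7) applied to $M=M_\theta$. The converse is (8). ∎

### A.5 Proof for Theorem 4.5

Let $z$ be uniform on $\{-1,0,1\}$, with $y=-1$ exactly when $z=0$. The open intervals of radius $1/2$ around these points are disjoint. So $M=4\oplus0$ has $R^*(M)=0$, and $V\le4\kappa$.

For a depth-two network, let $\omega$ be the column of $W_1$ that multiplies $z$. Write $\omega=\omega^++\omega^-$, where $\omega^+$ keeps the entries whose sign agrees with the corresponding output weight. As a function of the pre-activations, the output is nondecreasing along $\omega^+$ and nonincreasing along $\omega^-$.

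Fix $\tau\in(0,1)$. With probability $1-o(1)$ we have $\|w\|\ge(1-\tau)\sqrt d$. The weight adversary can then add any vector of length at most $(1-\tau)a$ to the pre-activations. Let $\pi$ be their value at $(0,w)$.

- If $\|\omega^+\|\le2(1-\tau)a$, it moves the example $z=0$ to $\pi+\omega^+/2$, and the example $z=1$ to $\pi+\omega^+/2+\omega^-$.
- If $\|\omega^-\|\le2(1-\tau)a$, it moves $z=0$ to $\pi-\omega^-/2$, and $z=-1$ to $\pi-\omega^-/2-\omega^+$.

In either case a positive example receives no larger output than the negative one. Their losses sum to at least $2\ln2$, so $S(\theta)\ge\frac23\ln2-o(1)\ge8\kappa-o(1)$. In the remaining case, $\lambda\|\omega\|^2\ge8(1-\tau)^2\kappa$. Let $\tau\to0$. ∎

### A.6 Reduction for Index Data

For $k$-index data, let $M^z$ and $M^w$ be the two diagonal blocks of $M$.

**Lemma A.3.** *We have $R^*(M)\ge R^*(M^z\oplus0)$, and the latter infimum may be restricted to functions of $z$. Every SAM minimizer satisfies $F(M_\theta^z\oplus0)=V+o(1)$ and $\operatorname{tr}M^w_\theta\to0$.*

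*Proof.* By clipping, it suffices to consider bounded $f$. Put $\bar f(z)=\mathbb E_wf(z,w)$. Restrict the adversary to moving $z$, and apply Jensen's inequality to $w_1,\dots,w_m$. This gives $R(\bar f;M^z\oplus0)\le R(f;M)$, proving the first sentence. Hence $V\le F(M^z\oplus0)\le F(M)-\kappa\operatorname{tr}M^w$. Now use part 2 of Theorem 4.4. ∎

### A.7 Proof for Theorem 5.1

Let $\Pi$ be the projection. Since $f(x+\delta)=f(x+\Pi\delta)$, we have $R(f;\Pi/\epsilon^2)=R_\epsilon(f)$. Thus $V\le\alpha+\kappa k/\epsilon^2=\alpha+\gamma$.

By (9), both $R(f_\theta;M_\theta)$ and $\kappa\operatorname{tr}M_\theta$ are at most $\alpha+\gamma+o(1)$. The second bound implies $M_\theta\preceq I/\epsilon'^2$ eventually. Therefore $R_{\epsilon'}(f_\theta)\le R(f_\theta;M_\theta)$. ∎

### A.8 Proof for Theorem 5.2

By Lemma A.3, we may solve (1) over $k\times k$ matrices and functions of $z$.

Call an oppositely labeled pair $(i,j)$ *close* if $\|e_i-e_j\|_M<2$. Both points of a close pair can be moved to their midpoint, so their adversarial losses sum to at least $2\ln2$. Averaging over all oppositely labeled pairs gives

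$$F(M)\ge\operatorname{avg}_{(i,j)}\Big[\mathbf 1\{(i,j)\text{ close}\}\ln2+\frac{\kappa k}4\big(\|e_i-e_j\|_M^2+\|e_i+e_j\|_M^2\big)\Big]. \tag{10}$$

The bracket is at least $\ln2$ for a close pair and at least $\kappa k$ otherwise. On the other hand, $F(0)=\ln2$. Large multiples of $\operatorname{sign}\langle\chi,z\rangle$ show that $F(\chi\chi^\top)=\kappa k$. Hence $V=\min(\ln2,\kappa k)$, and for $M=M_\theta^z$ every bracket in (10) tends to $V$.

**Case $\kappa k<\ln2$.** Eventually no pair is close. For every oppositely labeled pair, $\|e_i+e_j\|_M\to0$ and $\|e_i-e_j\|_M\to2$. The vectors $\chi_iM^{1/2}e_i$ thus have vanishing mutual distances and lengths tending to 1. Hence $M_\theta^z\to\chi\chi^\top$, and (9) gives $R(f_\theta;M_\theta)\to0$. In particular, clean accuracy tends to 1.

Fix $t\in(0,1)$ and move $x=(e_i,w)$ to $x'=(z',w)$, where $z'=e_i-(1+t)\chi_i\chi/k$. This attack has length $(1+t)/\sqrt k$. If $\chi_j=-\chi_i$, then $|\langle\chi,z'-e_j\rangle|=1-t$. So $x'$ eventually lies in the ellipsoid around $(e_j,w)$, and

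$$\mathbb E_w\,\ell\big(-\chi_if_\theta(x')\big)\le kR(f_\theta;M_\theta)\to0 .$$

The attack therefore succeeds with probability tending to 1.

**Case $\kappa k>\ln2$.** Eventually every pair is close, and (10) forces $M_\theta^z\to0$. For fixed $w$, all the points $(e_j,w)$ then lie in one another's ellipsoids. For each $i$, (9) gives

$$\tfrac12\,\mathbb E_w\big[\ell(f_\theta(e_i,w))+\ell(-f_\theta(e_i,w))\big]\le R(f_\theta;M_\theta)\le\ln2+o(1).$$

Since $\frac12(\ell(v)+\ell(-v))=\ln2+\ln\cosh(v/2)$, it follows that $f_\theta(e_i,w)\to0$ in probability. ∎

### A.9 Proof for Theorem 5.3

Take $\tau\in(0,1/4)$ with $(1-\tau)\epsilon''\ge\epsilon$, and let $M=(I_k\oplus0)/\epsilon''^2$. Lemma A.3 gives $R^*(M)\le R^*_{\epsilon''}$.

Theorems 4.1 and 4.3 produce networks with $\|W_1\|_{\rm op}\le a/\epsilon$ and objective at most $R^*_{\epsilon''}+7\tau+o(1)$. Since $\tau$ can be arbitrarily small, the given $\theta$ has objective at most $R^*_{\epsilon''}+o(1)$. This is eventually below 1, so Theorem 4.2 applies.

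The constraint gives $M_\theta\preceq I/((1-\beta)\epsilon^2)\preceq I/\epsilon'^2$ eventually. Hence

$$R_{\epsilon'}(f_\theta)\le R(f_\theta;M_\theta)\le S(\theta)+o(1)\le R^*_{\epsilon''}+o(1).\qquad∎$$

### A.10 Proof for Theorem 5.4

The model is 2-index, with $z_1=x_1$ and $z_2=n^{-1/2}\sum_{j\ge2}x_j\sim\mathcal N(\mu y,1)$. If $z_2$ has mean $\nu y$, the log-odds are $b_0z_1+2\nu z_2$, and they attain $H(\nu)$. Thus $H$ is smooth. By the envelope theorem,

$$H'(\nu)=2\nu\,\mathbb E\,\ell'\big(y(b_0z_1+2\nu z_2)\big)<0\qquad(\nu>0).$$

Let $H_0$ be the minimal risk, at mean $\mu y$, of a function of $z_2$ alone. Since $b_0\ne0$, we have $H_0>H(\mu)$.

**Step 1: solving the dual problem.** By Lemma A.3, take $M$ to be $2\times2$. Put

$$t=M_{22}^{-1/2}\in(0,\infty],\qquad \psi(t)=H((\mu-t)_+)+\kappa/t^2 .$$

The adversary can shift $z_2$ by $-yt'$ for any $0\le t'<t$, so $R^*(M)\ge H((\mu-t)_+)$. If $M_{11}\ge1$, this gives $F(M)\ge\kappa+\psi(t)$. If $M_{11}<1$, the adversary can instead set $z_1$ to zero, so $F(M)\ge H_0$.

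Conversely, let $t<\mu$ and $M=\operatorname{diag}(1,t^{-2})$. No admissible attack changes the sign of $z_1$. The function $b_0\operatorname{sign}(z_1)+2(\mu-t)z_2$ therefore has adversarial loss $H(\mu-t)$, and $F(M)=\kappa+\psi(t)$.

As $\kappa\to0$, we have $\min\psi\to H(\mu)$, so all minimizers of $\psi$ tend to zero. They satisfy

$$t^3|H'(\mu-t)|=2\kappa .$$

The left side is strictly increasing near zero. For small $\kappa$ the minimizer $t_\kappa$ is thus unique and has the stated asymptotics, and $V=\kappa+\psi(t_\kappa)<H_0$.

**Step 2: identifying the network.** For a SAM minimizer, Step 1 shows that $(M_\theta)_{11}\ge1$ eventually, and that $t_\theta:=(M_\theta)_{22}^{-1/2}\to t_\kappa$. By (9),

$$R(f_\theta;M_\theta)\le H(\mu-t_\theta)+o(1).$$

Let $P'$ be obtained from $P$ by shifting $z_2$ by $-yt_\theta$. Since $f_\theta$ is continuous, its clean risk under $P'$ is at most $R(f_\theta;M_\theta)$. Its excess logistic risk under $P'$ therefore vanishes.

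This excess is the expected Kullback–Leibler divergence between the true and predicted label distributions. The true log-odds are bounded in probability, so Pinsker's inequality gives

$$f_\theta(x)-b_0z_1-2(\mu-t_\theta)z_2\to0\quad\text{in }P'\text{-probability}.$$

Finally, $\mathbb E_{P'}(dP/dP')^2=e^{t_\theta^2}$ is bounded. By Cauchy–Schwarz the convergence also holds under $P$. Replacing $t_\theta$ by its limit $t_\kappa$ and substituting the definition of $z_2$ completes the proof. ∎
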